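\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{question}{Question}

\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\diam}{diam}
\newcommand{\CCC}{\mathcal C}
\newcommand{\FFF}{\mathcal F}

\title{The Factor 2 in Euclidean Max-Loss Clustering\\ Can Be Beaten with Arbitrarily Little Slack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In max-loss non-centroid clustering, $n$ agents are split into $k$ clusters, and each agent cares about the distance to the farthest member of its cluster. A clustering in the $2$-core always exists, and no smaller factor is known even in the Euclidean plane. We show that the factor $2$ can be beaten as soon as the size threshold for coalitions is raised by an arbitrarily small fraction. For every $\delta>0$ there is an $\alpha<2$, independent of $n$, $k$ and the dimension, such that every Euclidean instance has a $k$-clustering that no coalition of $(1+\delta)\frac nk$ or more agents $\alpha$-blocks. The result extends to all uniformly convex norms. For every fixed non-integer value of $\frac nk$, it gives a factor below $2$ for the core in its usual definition.
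\end{abstract}

\section{Introduction}

Proportional fairness asks that any $\frac nk$ of the $n$ agents in a clustering instance be treated as entitled to one of the $k$ clusters. The idea was first developed for centroid clustering, where agents want to be close to a center \citep{CFLM19,MS20}. In that model, the best possible core guarantee is now known to be exactly $2$ when all agents are admissible centers \citep{CDO26}.

Much less is known when there are no centers and agents care about who else is in their cluster. This model is due to \citet{CMS24}. Under their \emph{max-loss} objective, an agent evaluates a cluster by its distance to the farthest member. They proved that a version of the Greedy Capture algorithm always reaches the $2$-core, and that the exact core is nonempty on the line. \citet{BDKP25} showed that the $\alpha$-core can be empty for all $\alpha<2^{1/5}$ in general metrics, and for all $\alpha<1.138$ in the plane. They left the following open.

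\begin{question}[\citealp{BDKP25}]\label{q}
Is a factor below $2$ always achievable, in all metric spaces or at least in Euclidean ones?
\end{question}

The guarantees of \citet{CSY25} for a more general model also specialize to $2$ here. A standard way to gain room in such problems is to raise the size threshold for coalitions. \citet{LLSWW21} do so for centroid clustering, and \citet{CMS24} for the average loss. For the max-loss this does not help Greedy Capture, whose factor stays at $2$ for every threshold $\beta\frac nk$ with $\beta<2$ (Appendix~\ref{app}).

Our main result is that, with a different construction, any increase of the threshold suffices.

\begin{theorem}\label{thm:main}
For every $\delta>0$ there is an $\alpha<2$ with the following property. For all $k\le n$, any $n$ agents in a Euclidean space of any dimension have a $k$-clustering that is not $\alpha$-blocked by any coalition of size at least $(1+\delta)\frac nk$.

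The same holds in every uniformly convex normed space, with $\alpha$ depending only on $\delta$ and the modulus of convexity.
\end{theorem}

The second part covers $\ell_p$ for all $1<p<\infty$ \citep{Cla36}. The slack does not restore the exact core: the planar lower bound of $1.138$ survives for every $\delta<\frac18$ (Appendix~\ref{app}).

Since coalition sizes are integers, rounding may supply the slack for free. It can also be moved to the number of clusters.

\begin{corollary}\label{cor}
In Euclidean spaces of any dimension, the following hold.
\begin{enumerate}
\item[(a)] For every non-integer $\rho>1$ there is an $\alpha<2$ such that the $\alpha$-core is nonempty whenever $\lfloor\rho\rfloor<\frac nk\le\rho$.
\item[(b)] For every $\delta>0$ there is an $\alpha<2$ such that every instance has a partition into at most $\lceil(1+\delta)k\rceil$ clusters that no coalition of size at least $\frac nk$ $\alpha$-blocks.
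\end{enumerate}
\end{corollary}

For (a), apply Theorem~\ref{thm:main} with $1+\delta=\lceil\rho\rceil/\rho$. For (b), apply it with $\lceil(1+\delta)k\rceil$ clusters, or use singletons if this number exceeds $n$.

These results answer the Euclidean part of Question~\ref{q} only up to the slack, since our $\alpha$ tends to $2$ as $\delta\to0$. They say nothing about general metrics. They are also qualitative: in Euclidean space the proof gives $2-\alpha\ge 2^{-2^{O(1/\delta^4)}}$, and we do not claim an efficient algorithm.

\paragraph{Approach.}
Suppose clusters are formed in order of increasing diameter. A coalition can block with a factor close to $2$ only if the first of its members to be clustered lie almost exactly in its middle. We could give this coalition a cluster of its own, but then these members would count towards two clusters. Our main tool, Lemma~\ref{lem:exchange}, is an exchange argument that avoids all such double counting at one distance scale. It is reminiscent of local search for packing large stars in graphs \citep[see][]{HZCGL24}. To combine the scales, we use convexity to dispose of dense balls, and then choose the scale boundaries by the shifting technique of \citet{HM85}.

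\paragraph{Notation.}
The agents form a set $N$ of $n$ points, not necessarily distinct, in a normed space, and $d(i,j)=\|i-j\|$. For $i\in S\subseteq N$ let $\loss_i(S)=\max_{j\in S}d(i,j)$. A $k$-clustering $\CCC$ is a partition of $N$ into $k$ nonempty clusters, and $\loss_i(\CCC)$ is the loss of $i$ in its cluster. A coalition $S$ \emph{$\alpha$-blocks} $\CCC$ if $\alpha\cdot\loss_i(S)<\loss_i(\CCC)$ for every $i\in S$. The \emph{$\alpha$-core} consists of the $k$-clusterings that no coalition of size at least $\frac nk$ $\alpha$-blocks. For $A\subseteq N$ we write
\[
B_A(c,r)=\{i\in A: d(c,i)\le r\}.
\]

The space is \emph{uniformly convex} if there is a function $\tau\colon(0,1]\to(0,1]$ such that
\begin{equation}\label{eq:uc}
\|x\|\le1,\quad \|y\|\le 1,\quad \|x+y\|\ge2-\tau(\gamma)
\qquad\Longrightarrow\qquad \|x-y\|\le\gamma .
\end{equation}
We may assume $\tau(\gamma)\le\gamma$. In Euclidean space, the parallelogram law shows that $\tau(\gamma)=\gamma^2/4$ works in every dimension.

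\section{Proof of Theorem~\ref{thm:main}}

We may assume $\delta\le1$. Fix the parameters
\[
\lambda=\frac\delta6,\qquad q=(1+2\lambda)\frac nk,\qquad
m=\Big\lceil\frac{32}{\lambda^4}\Big\rceil,\qquad
\eta=\frac{\tau(1/2)}{12}\le\frac1{24},
\]
\[
\varepsilon_0=\eta,\qquad
\varepsilon_j=\frac{\tau(\varepsilon_{j-1}/2)}{16m}\quad(1\le j\le m),\qquad
\alpha=\frac{2}{1+\varepsilon_m}.
\]
The number $q$ need not be an integer. The $\varepsilon_j$ are decreasing, so $\alpha\ge2/(1+\varepsilon_j)$ for all $j$. In particular $\sqrt2<\alpha<2$. Note that $\alpha$ depends only on $\delta$ and $\tau$.

It is convenient to work with overlapping sets. A set $C\subseteq N$ \emph{settles} a coalition $S$ if some $i\in C\cap S$ has
\[
\loss_i(C)\le\alpha\cdot\loss_i(S).
\]
A family of sets settles $S$ if one of its members does. A set that settles $S$ also settles every superset of $S$.

\begin{lemma}\label{lem:convert}
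For every family $\FFF$ of fewer than $k$ subsets of $N$, there is a $k$-clustering that is not $\alpha$-blocked by any coalition that $\FFF$ settles.
\end{lemma}

\begin{proof}
Assign each agent covered by $\FFF$ to a set of $\FFF$ that contains it and in which its loss is smallest. Put the uncovered agents into one further cluster, and split clusters until there are exactly $k$ nonempty ones. Losses do not increase when a set shrinks, so $\loss_i(\CCC)\le\loss_i(C)$ whenever $i\in C\in\FFF$.
\end{proof}

We have $(1+\lambda)\frac nq<k$ and $(1+3\lambda)q\le(1+\delta)\frac nk$. It therefore suffices to prove the following.
\begin{equation}\label{goal}
\parbox{0.82\textwidth}{\emph{There is a family of at most $(1+\lambda)\frac nq$ sets that settles every coalition of size at least $(1+3\lambda)q$.}}\tag{$*$}
\end{equation}

Call $A\subseteq N$ \emph{$t$-sparse} if every subset of $A$ with at least $q$ agents has diameter greater than $2t$. This property is preserved when $A$ shrinks or $t$ decreases.

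\subsection{Dense balls}

Convexity enters the proof only through the next lemma.

\begin{lemma}\label{lem:geo}
Let $r>0$, and let $p,p',a$ be points within distance $r$ of a point $v$.
\begin{enumerate}
\item[(a)] If $d(p,p')\ge(2-\tau(\gamma))r$, then $v$ is within distance $\gamma r/2$ of $(p+p')/2$.
\item[(b)] If $d(p,p')>r$, then $p$ or $p'$ is within distance $(2-\tau(1/2))r$ of $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), apply \eqref{eq:uc} to $x=(p-v)/r$ and $y=(v-p')/r$. If the conclusion of (b) fails, then by (a) the point $v$ is within $r/4$ of both $(p+a)/2$ and $(p'+a)/2$. These two points are at distance $d(p,p')/2$, so $d(p,p')\le r$.
\end{proof}

A ball with $2q$ agents can pay for two sets. If its radius is nearly minimal, two sets are enough to settle everything that touches it.

\begin{lemma}\label{lem:dense}
Let $R>0$, let $A$ be $R$-sparse, and let $a\in A$. There are two subsets of $A$ that together settle every $S\subseteq A$ with $|S|\ge q$ that meets $B_A(a,(1+2\eta)R)$.
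\end{lemma}

\begin{proof}
Let $r=(1+4\eta)R$, and take
\[
C=B_A\big(a,(1+2\eta)R\big),\qquad C'=B_A\big(a,(2-12\eta)r\big).
\]
Suppose that $v\in S\cap C$ and that $C$ does not settle $S$. Then
\[
\loss_v(S)<\tfrac2\alpha(1+2\eta)R\le(1+\eta)(1+2\eta)R\le r .
\]
By sparsity, there are $p,p'\in S$ with $d(p,p')>2R\ge r$. All of $p,p',a$ are within $r$ of $v$, and $12\eta=\tau(1/2)$. By Lemma~\ref{lem:geo}(b) we may thus assume $p\in C'$. Since $(2-12\eta)(1+4\eta)(1+\eta)\le2(1-6\eta)(1+6\eta)\le2$, we get
\[
\loss_p(C')\le2(2-12\eta)(1+4\eta)R\le\frac{2}{1+\eta}\cdot2R\le\alpha\cdot\loss_p(S).\qedhere
\]
\end{proof}

\subsection{The exchange lemma}

The following lemma holds in every metric space. Picking sets greedily would give properties (i) and (ii). The point is (iii), in which the agents very close to $c$ are counted even if they are already covered.

\begin{lemma}\label{lem:exchange}
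Let $A\subseteq N$ and $0\le s\le t$. There is a family $\FFF$ of subsets of $A$, each of diameter at most $2(t+2s)$, whose union $U$ satisfies the following.
\begin{enumerate}
\item[(i)] $|U|\ge q\,|\FFF|$.
\item[(ii)] $A\setminus U$ is $t$-sparse.
\item[(iii)] If $c\in A$ and $\big|B_A(c,s)\cup\big(B_A(c,t)\setminus U\big)\big|\ge q$, then $B_A(c,t)\subseteq U$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{piece} is a triple $(K,F,C)$ of subsets of $A$ with $|K|+|F|\ge q$ that is of one of two types.
\begin{itemize}
\item A \emph{plain} piece has $K=\emptyset$, $C=F$ and $\diam F\le2t$.
\item A piece \emph{centered at} $c\in A$ has $K=B_A(c,s)$, $F\subseteq B_A(c,t)\setminus K$ and $C=B_A(c,t+2s)$.
\end{itemize}
In both cases $K\cap F=\emptyset$, $K\cup F\subseteq C$ and $\diam C\le2(t+2s)$.

A \emph{configuration} is a possibly empty set of pieces $(K_i,F_i,C_i)$ such that the $K_i$ are pairwise disjoint and the $F_i$ are pairwise disjoint. We do allow $F_i$ to meet $K_j$ for $j\ne i$. If piece $i$ is centered, let $c_i$ be its center. The \emph{value} of the configuration is
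\[
\Big|\bigcup_iC_i\Big|-\sum_i|F_i| .
\]
Among the finitely many configurations, choose one of maximum value and, subject to this, with the most pieces. Let $\FFF$ consist of its sets $C_i$.

\smallskip
\emph{Property (ii).} Suppose that $F\subseteq A\setminus U$ has at least $q$ agents and diameter at most $2t$. Adding the plain piece $(\emptyset,F,F)$ gives a configuration with the same value and more pieces, a contradiction.

\smallskip
\emph{Property (iii).} Suppose that $c$ satisfies the hypothesis but $B_A(c,t)\not\subseteq U$. Let
\[
K=B_A(c,s),\qquad F=B_A(c,t)\setminus(U\cup K),\qquad C=B_A(c,t+2s).
\]
This is a piece, and it is not in the configuration because $C\not\subseteq U$. If $K$ met some $K_i$, then $d(c,c_i)\le2s$ and hence $B_A(c,t)\subseteq C_i\subseteq U$. So $K$ is disjoint from all $K_i$. The set $F$ is disjoint from $U$, and thus from all $F_i$. We can therefore add the piece. This changes the value by $|C\setminus U|-|F|\ge0$, again a contradiction.

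\smallskip
\emph{Property (i).} Let $P_i=C_i\setminus\bigcup_{j\ne i}C_j$. Deleting piece $i$ changes the value by $|F_i|-|P_i|$, so $|P_i|\ge|F_i|$. Call piece $i$ \emph{robbed} if $F_i$ meets $K_j$ for some $j\neq i$, and set
\[
O_i=\begin{cases}K_i\cup P_i&\text{if piece $i$ is robbed,}\\ K_i\cup F_i&\text{otherwise.}\end{cases}
\]
Then $O_i\subseteq C_i\subseteq U$. It remains to show that the $O_i$ have size at least $q$ and are pairwise disjoint.

The size bound is clear if piece $i$ is not robbed. Otherwise take $y\in F_i\cap K_j$ with $j\ne i$. Every $x\in K_i$ satisfies
\[
d(x,c_j)\le d(x,c_i)+d(c_i,y)+d(y,c_j)\le t+2s .
\]
Hence $K_i\subseteq C_j$, which is also true if $K_i=\emptyset$. So $K_i\cap P_i=\emptyset$, and $|O_i|\ge|K_i|+|F_i|\ge q$.

Now let $i\ne j$. An agent in $O_i\cap O_j$ lies in $C_i\cap C_j$, and thus in neither $P_i$ nor $P_j$. It cannot lie in $K_i\cap K_j$ or in $F_i\cap F_j$. Up to swapping $i$ and $j$, it therefore lies in $F_i\cap K_j$ with piece $i$ not robbed, which is impossible.
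\end{proof}

\subsection{Exceptional agents}

A small number of agents will have to be treated separately. For them we can afford a wasteful method, namely the rule of \citet{CMS24} that repeatedly removes a most cohesive cluster.

\begin{lemma}\label{lem:crude}
Let $X\subseteq N$ and $p>0$. There is a family of at most $|X|/p$ sets that settles every $S\subseteq X$ with $|S|\ge2p$.
\end{lemma}

\begin{proof}
While at least $p$ agents of $X$ remain, select a set of $\lceil p\rceil$ remaining agents of minimum diameter and remove it. If $T\subseteq X$ has at least $p$ agents, then some selected set meets $T$, and the first one to do so has diameter at most $\diam T$.

Let $|S|\ge2p$ and $D=\diam S$. By the triangle inequality, $\loss_i(S)\ge D/2$ for all $i\in S$. Let $T=\{i\in S:\loss_i(S)\le D/\sqrt2\}$. If $|T|\ge p$, then, since $\diam T\le D/\sqrt2$, some $i\in T$ has loss at most $D/\sqrt2\le\sqrt2\loss_i(S)$ in a selected set. Otherwise $|S\setminus T|\ge p$, and some $i\in S\setminus T$ has loss at most $D<\sqrt2\loss_i(S)$ in a selected set. As $\alpha>\sqrt2$, the coalition $S$ is settled in both cases.
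\end{proof}

\subsection{The construction}

We maintain a family of \emph{chosen} sets and a set $A$ of \emph{available} agents, starting with $A=N$. First, for each location occupied by at least $q$ agents, choose the set of these agents and remove it from $A$. Now $A$ is $R_0$-sparse for some $R_0>0$.

The construction continues in phases $h=0,1,2,\dots$. Let $R_h=(1+\eta)^hR_0$. Phase $h$ starts with an $R_h$-sparse set $A$ and has three steps, in which we write $R=R_h$.

\paragraph{Step 1: Remove dense balls.}
While some $a\in A$ has $|B_A(a,(1+2\eta)R)|\ge2q$, choose the two sets from Lemma~\ref{lem:dense} and remove $B_A(a,(1+2\eta)R)$ from $A$. Let $A_h$ be the set of agents available after this step. Then
\begin{equation}\label{eq:thin}
|B_{A_h}(c,(1+2\eta)R)|<2q\qquad\text{for all }c\in A_h .
\end{equation}

\paragraph{Step 2: Select a schedule.}
A \emph{schedule} is a pair $(j,b)\in\{1,\dots,m\}^2$. Its \emph{radii} are the numbers
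\[
t=(1+4\varepsilon_j\,\ell)R\qquad\text{for }\ell=b,\ b+m,\ b+2m,\ \dots,
\]
up to and including the first one that is at least $(1+\eta)R$. Consecutive radii differ by $4m\varepsilon_jR\le\eta R/8$, and the first exceeds $R$ by at most this amount. So every radius $t$ satisfies
\begin{equation}\label{eq:range}
R\le t\qquad\text{and}\qquad t+4\varepsilon_jR\le(1+2\eta)R\le2R .
\end{equation}
Let
\[
Z_h=\big\{c\in A_h:|B_{A_h}(c,(1+2\eta)R)|\ge(1+\lambda)q\big\}.
\]
Call an interval \emph{heavy} for $c\in Z_h$ if it contains $d(c,i)$ for more than $\lambda q$ agents $i\in A_h$. Call $c\in Z_h$ \emph{exceptional} for the schedule $(j,b)$ if
\begin{enumerate}
\item[(E1)] the interval $(\varepsilon_jR,\ \varepsilon_{j-1}R]$ is heavy for $c$, or
\item[(E2)] the interval $(t,\ t+4\varepsilon_jR]$ is heavy for $c$, for some radius $t$ of the schedule.
\end{enumerate}
By \eqref{eq:thin}, among any disjoint subintervals of $[0,(1+2\eta)R]$, at most $2/\lambda$ are heavy for $c$. The intervals in (E1) are disjoint for distinct $j$. For fixed $j$, the intervals in (E2) are disjoint for distinct $\ell$, and hence for distinct $b$. Thus each $c\in Z_h$ is exceptional for at most $4m/\lambda$ of the $m^2$ schedules. By averaging, we can fix a schedule $(j,b)$ whose set $X_h$ of exceptional agents satisfies
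\begin{equation}\label{eq:few}
|X_h|\le\frac{4}{\lambda m}\,|Z_h| .
\end{equation}

\paragraph{Step 3: Run the schedule.}
Perform one \emph{round} for each radius $t$ of the schedule, in increasing order. In this round, apply Lemma~\ref{lem:exchange} to the current set $A$ with this $t$ and with $s=\varepsilon_jR$. Choose all sets of the resulting family, and remove their union $U$ from $A$.

\medskip
After the last round, $A$ is $R_{h+1}$-sparse by Lemma~\ref{lem:exchange}(ii), as the next phase requires. Once $2R_h\ge\diam N$, sparsity means that $|A|<q$. From then on nothing is chosen or removed, and $Z_h=X_h=\emptyset$.

Finally, let $X=\bigcup_hX_h$, and also choose the sets given by Lemma~\ref{lem:crude} for $X$ and $p=\lambda q/2$. We show that the chosen sets satisfy \eqref{goal}.

\subsection{Counting the chosen sets}

Apart from the final use of Lemma~\ref{lem:crude}, every operation removes at least $q$ available agents per chosen set. These operations therefore choose at most $n/q$ sets in total.

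To bound $|X|$, let $c\in Z_h$. The ball $B_{A_h}(c,(1+2\eta)R_h)$ has at least $(1+\lambda)q$ agents and diameter at most $2R_{h+2}$. Since $A_{h+2}$ is $R_{h+2}$-sparse, more than $\lambda q$ of these agents lie in $A_h\setminus A_{h+2}$. Conversely, by \eqref{eq:thin}, each agent of $A_h$ lies in this ball for fewer than $2q$ choices of $c$. Double counting gives
\[
\lambda q\,|Z_h|\le2q\,|A_h\setminus A_{h+2}| .
\]
Each agent lies in $A_h\setminus A_{h+2}$ for at most two values of $h$, so $\sum_h|Z_h|\le4n/\lambda$. By \eqref{eq:few}, $|X|\le16n/(\lambda^2m)$. Hence Lemma~\ref{lem:crude} contributes at most
\[
\frac{2|X|}{\lambda q}\le\frac{32}{\lambda^3m}\cdot\frac nq\le\lambda\,\frac nq
\]
sets, and the total is at most $(1+\lambda)\frac nq$.

\subsection{Every large coalition is settled}

Let $S_0$ be a coalition with $|S_0|\ge(1+3\lambda)q$. If $|S_0\cap X|\ge\lambda q$, then $S_0\cap X$ is settled by Lemma~\ref{lem:crude}, and so is $S_0$. Otherwise it suffices to settle $S=S_0\setminus X$, which has at least $(1+2\lambda)q$ agents.

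Fewer than $q$ agents stay available forever. Consider the first operation that removes a member of $S$, and let $A\supseteq S$ be the set of agents available just before it.

\paragraph{Case 1: The operation is not a round.}
If it removes agents that share a location, then they have loss $0$ in their chosen set, which settles $S$. If it removes a dense ball, then $S$ is settled by Lemma~\ref{lem:dense}.

\paragraph{Case 2: The operation is a round.}
Suppose that the round belongs to phase $h$ with schedule $(j,b)$, has radius $t$, and removes $U$. Write
\[
R=R_h,\qquad\varepsilon=\varepsilon_j,\qquad\gamma=\varepsilon_{j-1},\qquad r=t+4\varepsilon R .
\]
By \eqref{eq:range}, $R\le r\le(1+2\eta)R\le 2R$. Assume for contradiction that no set chosen in this round settles $S$.

We first show that the agents in $S\cap U$ are close to each other. Every $v\in S\cap U$ lies in a set of diameter at most $2(t+2\varepsilon R)$ chosen in this round. Hence
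\begin{equation}\label{eq:central}
\loss_v(S)<\tfrac2\alpha(t+2\varepsilon R)\le(1+\varepsilon)(t+2\varepsilon R)\le r .
\end{equation}
The set $A$ is $(t-4m\varepsilon R)$-sparse. In the first round of the phase this holds because $t-4m\varepsilon R\le R$, and in later rounds it follows from Lemma~\ref{lem:exchange}(ii). So there are $p,p'\in S$ with
\[
d(p,p')>2t-8m\varepsilon R=2r-8(m+1)\varepsilon R\ge(2-16m\varepsilon)r=\big(2-\tau(\gamma/2)\big)r .
\]
By \eqref{eq:central} and Lemma~\ref{lem:geo}(a), every $v\in S\cap U$ is within $\gamma r/4\le\gamma R/2$ of $(p+p')/2$. Fixing any $c\in S\cap U$, we obtain
\begin{equation}\label{eq:shape}
S\subseteq B_A(c,t+4\varepsilon R)\qquad\text{and}\qquad S\cap U\subseteq B_A(c,\gamma R).
\end{equation}

Since $A\subseteq A_h$ and $r\le(1+2\eta)R$, the first inclusion shows that $c\in Z_h$. As $c\notin X$, neither $(\varepsilon R,\gamma R]$ nor $(t,t+4\varepsilon R]$ is heavy for $c$. Delete from $S$ all agents whose distance from $c$ lies in one of these two intervals. The remaining set $T$ has $|T|\ge|S|-2\lambda q\ge q$, and by \eqref{eq:shape},
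\[
T\subseteq B_A(c,t)\qquad\text{and}\qquad T\cap U\subseteq B_A(c,\varepsilon R).
\]
Thus $T\subseteq B_A(c,\varepsilon R)\cup(B_A(c,t)\setminus U)$, and Lemma~\ref{lem:exchange}(iii) gives $B_A(c,t)\subseteq U$. But then $T=T\cap U\subseteq B_A(c,\varepsilon R)$. So $T$ has at least $q$ agents and diameter at most $2\varepsilon R$, although $A$ is $R$-sparse. This contradiction shows that $S$ is settled.

\medskip
This proves \eqref{goal}, and with it Theorem~\ref{thm:main}.\qed

\medskip
In Euclidean space, $\varepsilon_0=\frac1{192}$ and $\varepsilon_j=\varepsilon_{j-1}^2/(256m)$ with $m=O(1/\delta^4)$. This gives the bound on $2-\alpha$ stated in the introduction.

\section{Outlook}

The main remaining question is whether a single $\alpha<2$ works without any slack. Lemmas~\ref{lem:dense} and~\ref{lem:exchange} use exactly $q$ agents per set, so the slack is spent only on the intervals in (E1) and (E2) and on the exceptional agents.

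A second question is whether Theorem~\ref{thm:main} holds in every metric space. There, two agents can both lie in the middle of a coalition and still be far apart. One would need a version of Lemma~\ref{lem:exchange} in which $K$ is not confined to a small ball, and a substitute for Lemma~\ref{lem:dense}.

\appendix

\section{Examples for the Raised Threshold}\label{app}

\paragraph{Greedy Capture stays at $2$.}
This algorithm repeatedly finds a smallest agent-centered ball containing $\lceil n/k\rceil$ remaining agents and makes that many of them a cluster. The following is a variant of the tight example of \citet{CMS24}. Let $k=2$ and $n=2g$ with $g\ge3$, and let $\xi>0$ be small. On the line, place one agent at $-2$, one at $-1$, $g-2$ at $0$, $g-1$ at $1+\xi$, and one at $10$. The smallest ball is centered at $-1$, so the agents in $[-2,0]$ form one cluster and the others form the second. The $2g-3$ agents at $0$ and $1+\xi$ all have loss at least $2$, and they would have loss $1+\xi$ in a cluster of their own. Now let $\xi\to0$ and $g\to\infty$.

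\paragraph{The planar lower bound survives.}
Fix $1\le\alpha<1.138$ and $\delta<\frac18$, and define settling with respect to this $\alpha$. Theorem~2 of \citet{BDKP25} gives nine agents in the plane that have no $3$-clustering in the $\alpha$-core. They consist of a set $P$ of eight agents with $\diam P<3$ and an agent $w$ at distance more than $12$ from $P$.

We claim that no two subsets of $P$ settle all triples in $P$. Two such sets would leave at most two agents of $P$ uncovered. The construction of Lemma~\ref{lem:convert} would then give a $3$-clustering of $P\cup\{w\}$ that no three or more agents of $P$ $\alpha$-block, and in which the cluster of $w$ has at most three members. In an $\alpha$-blocking coalition of size at least $3$ that contains $w$, all members have loss above $12$, so they all come from the cluster of $w$. The coalition would thus equal that cluster, which is impossible. Hence the clustering would be in the $\alpha$-core, a contradiction.

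Now take $g$ copies of $P$, placed very far apart, and let $k=3g-1$. In any $k$-clustering, some copy fully contains at most two clusters. These leave some triple in the copy unsettled. All other clusters that meet the copy give their members a huge loss, so this triple $\alpha$-blocks. Finally, $(1+\delta)\frac nk=(1+\delta)\frac{8g}{3g-1}\le3$ for large $g$.

\end{document}
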